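# THE ACCURACY FLOOR OF OPTIMAL TRANSPORTATION BY FAST FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFT-OT algorithm solves the Monge-Ampère equation by correcting its residual with a constant coefficient elliptic operator. We determine how much accuracy this iteration can guarantee from bounds on the density alone. We work in dimension $d\ge2$, with exact Fourier solves. For smooth densities within $\varepsilon$ of the uniform one, and with the step length and number of iterations fixed in advance, the best worst-case $L^2$ residual is
$$\exp\Big(-(1+o(1))\frac{\ln^2(1/\varepsilon)}{\ln d}\Big),\qquad \varepsilon\to0 .$$
It is reached after about $\log_d(1/\varepsilon)$ iterations. With further iterations the worst case grows doubly exponentially. We also construct one continuous density that imposes the same floor, and divergence, on every residual correction scheme with uniformly elliptic constant coefficients and bounded momentum terms. Finally, for densities of bandwidth $M$, undamped FFT-OT converges linearly when $\varepsilon\ln M$ is small, and can produce displacements of size $M^c$ when $\varepsilon\ln M$ is large.

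## 1 INTRODUCTION

Under the quadratic cost, the optimal transportation (OT) map is the gradient of a convex potential satisfying a Monge-Ampère equation (Brenier, 1991). Newton's method for this equation needs a variable coefficient elliptic solve at each step (Loeper & Rapetti, 2005). The FFT-OT algorithm of *Volumetric Optimal Transportation by Fast Fourier Transform* (Anonymous), cited below as VOT, replaces the coefficients by their mean, so that the FFT can do the solve. Theorem 3 of VOT asserts that every positive Hölder density admits a step length for which the $L^2$ residual decays geometrically.

That statement leaves the step length and the constants unspecified. For high resolution data one would like them to depend only on upper and lower bounds for the density. One would also like to cover all continuous densities, perhaps with a better mean operator or with momentum. In this work we show that these improvements are impossible, even for nearly uniform densities.

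Our results are as follows. (i) With parameters fixed in advance, FFT-OT behaves like a divergent asymptotic series. Each undamped iteration gains a factor of about $\varepsilon$, but only about $\log_d(1/\varepsilon)$ iterations are useful. We find the resulting accuracy floor with the sharp constant in the exponent. (ii) A single continuous density defeats all uniformly elliptic choices of the constant coefficients, even with bounded momentum and an arbitrary stopping rule. (iii) Instability first appears at bandwidth $e^{\Theta(1/\varepsilon)}$, and it affects the map itself.

The results have limitations. They concern the iteration with exact solves, not its central difference discretization. Result (ii) applies to FFT-OT as long as its mean operators stay uniformly elliptic, which the analysis in VOT also uses. We neither use nor contradict the assertion of VOT for one fixed Hölder density, where the step length may depend on that density.

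The closest earlier results are convergence theorems for Poisson iterations. They assume summably small Fourier coefficients (Zheligovsky et al., 2010), a good initial guess (Awanou, 2015), or convex errors (Köhle et al., 2025). We know of no earlier lower bound on the attainable accuracy. Appendix A discusses related work.

## 2 OPTIMAL TRANSPORTATION SETTING

In this section we fix the notation and recall the algorithm. Unless stated otherwise, $c,C>0$ depend only on $d\ge2$ and may change from line to line.

**Densities and the Monge-Ampère Equation** Let $\Omega=(0,1)^d$ and $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$, with Lebesgue measure normalized to one. A function or set is *even* if it is invariant under each reflection $x_i\mapsto-x_i$. As in VOT, densities on $\Omega$ are identified with even densities on $\mathbb T^d$. The OT map from $f$ to the uniform density is $x+\nabla u$, where $\det(I+D^2u)=f$. For $0<\varepsilon\le1/2$ put
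$$\mathcal F_\varepsilon=\Big\{f\in C^\infty(\mathbb T^d):\ f\text{ even},\ \int f=1,\ \|f-1\|_\infty\le\varepsilon\Big\}.$$

**Constant Coefficient Schemes** For a positive definite matrix $A$, let $R_A$ be the Fourier multiplier with symbol $k\otimes k/(Ak\cdot k)$, set to zero at $k=0$. Thus $R_Ah=D^2v$, where $A:D^2v=h-\int h$. A *scheme* is a list of positive definite matrices $A_n$ and real numbers $\beta_{nj}$. It generates Hessians $U_n=D^2u_n$ by
$$U_0=0,\quad H_n=I+U_n,\quad r_n=f-\det H_n,\quad U_{n+1}=\sum_{j\le n}\beta_{nj}U_j+R_{A_n}r_n. \tag{1}$$
Minors of periodic Hessians have mean zero, so $\int r_n=0$. We write $H_n[f]$ and $r_n[f]$ to show the density.

A *$\Lambda$-scheme* satisfies $\Lambda^{-1}I\le A_n\le\Lambda I$ and $|\beta_{nj}|\le\Lambda$. It has *length* $N$ if it is specified for $n<N$. Since $R_A$ is bounded on $L^p$ for $1<p<\infty$, the iteration makes sense for continuous $f$, and $f\mapsto r_n[f]$ is continuous from $C^0$ to $L^2$.

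**Mean Linearized Operator** FFT-OT with step length parameter $\tau\ge1$ is the case
$$U_{n+1}=U_n+R_{A_n}r_n,\qquad A_n=\tau\bar H_n,\qquad \bar H_n=\int\operatorname{cof}(H_n)\det H_n. \tag{2}$$
This is the update analyzed in the proof in VOT. In the pseudocode there, $\tau$ cancels, which gives the case $\tau=1$.

**Problem 1.** *Let $E(\varepsilon,\tau,N)=\sup_{f\in\mathcal F_\varepsilon}\|r_N\|_2$ for the iteration (2). How small can $E$ be made by choosing $\tau\ge1$ and $N\ge1$?*

We set $E=\infty$ if some $\bar H_n$ with $n<N$ fails to be positive definite. This convention plays no role in our lower bounds, since the examples have $|\bar H_n-I|\le1/4$.

## 3 LIMITS OF THE COMPUTATIONAL ALGORITHM

This section states the theorems. The proofs are in Appendix B.

### 3.1 The Accuracy Floor of FFT-OT

**Theorem 2 (main).** *There is $\varepsilon_0(d)>0$ such that for $0<\varepsilon\le\varepsilon_0$, $\tau\ge1$ and $N\ge1$:*

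1. *$E(\varepsilon,1,N)\le(C\varepsilon N)^{N+1}$ if $\varepsilon Nd^N\le c$;*
2. *$E(\varepsilon,\tau,N)\ge(c\varepsilon)^{N+1}$ always, and $E(\varepsilon,\tau,N)\ge c\varepsilon$ if $\tau\ge3N$;*
3. *$E(\varepsilon,\tau,N)\ge2^{d^N}$ if $\varepsilon d^N\ge C\tau^4$.*

*Consequently, with $L=\ln(1/\varepsilon)$,*
$$\inf_{\tau\ge1,\,N\ge1}E(\varepsilon,\tau,N)=\exp\Big(-\frac{L^2}{\ln d}+O(L\ln L)\Big). \tag{3}$$

So the undamped iteration is already optimal to leading order in the exponent.

### 3.2 General Constant Coefficient Schemes

**Theorem 3.** *For each $0<\varepsilon\le1/2$ there is a continuous even density $f$ with $\|f-1\|_\infty\le\varepsilon$ and the following property. For every $N\ge1$, every $1\le\Lambda\le N/\varepsilon$ and every $\Lambda$-scheme of length $N$,*
$$\|r_N\|_2\ \ge\ \max\Big\{(c\varepsilon)^{N+1},\ \Big(\frac{c\,\varepsilon\,d^N}{\Lambda^2N^2}\Big)^{d^N}\Big\}. \tag{4}$$

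The density is chosen before the scheme. The coefficients and the stopping time may therefore depend on $f$ in any way.

Fix $\Lambda$. By (4), the residual of every infinite $\Lambda$-scheme tends to infinity. For small $\varepsilon$, the second term of (4) exceeds one unless $N\le L/\ln d+O_\Lambda(\ln L)$. Hence
$$\min_{N\ge1}\|r_N\|_2\ge\exp\big(-L^2/\ln d-O_\Lambda(L\ln L)\big),$$
which is the floor (3) again. For FFT-OT on this density, with any step length, either $\|r_N\|_2\to\infty$ or the eigenvalues of the $\bar H_n$ do not stay in a compact subset of $(0,\infty)$.

### 3.3 The Resolution Threshold

Let $\mathcal F_{\varepsilon,M}$ consist of the trigonometric polynomials of degree at most $M$ in $\mathcal F_\varepsilon$, where $M\ge8$.

**Theorem 4.**

1. *If $\varepsilon\ln M\le c$ and $f\in\mathcal F_{\varepsilon,M}$, then FFT-OT with $\tau=1$ satisfies $H_n\ge I/2$ and $\|r_n\|_2\le2^{-n}\varepsilon$ for all $n$.*
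2. *For each $\tau\ge1$ there are $c_\tau,C_\tau>0$ with the following property. If $\varepsilon\ln M\ge C_\tau$, then for some $f\in\mathcal F_{\varepsilon,M}$ and some $N$, FFT-OT is well defined up to step $N$ and $\|\nabla u_N\|_\infty\ge M^{c_\tau}$.*

For comparison, the true OT map moves no point of the cube farther than $\sqrt d$.

## 4 CONSTRUCTION OF HARD DENSITIES

In this section we reduce the lower bounds of Theorems 2 and 3 to finite dimensional algebra. The densities are laminates, that is, nested oscillations in the coordinate directions at widely separated frequencies.

### 4.1 States, Moves and Words

Fix a scheme of length $N$. A *state* is a tuple $Z=(F,H_0,\dots,H_N)$ of a number and symmetric matrices. Its residuals are $r_n(Z)=F-\det H_n$. A density gives the state $Z[f](x)=(f(x),H_0[f](x),\dots,H_N[f](x))$ at each point. The uniform density gives $Z_*=(1,I,\dots,I)$.

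For a direction $i$, define polynomials of the state by
$$p^i_0=0,\qquad p^i_{n+1}=\sum_{j\le n}\beta_{nj}p^i_j+\frac{1-(\operatorname{cof}H_n)_{ii}\,p^i_n}{(A_n)_{ii}}. \tag{5}$$
The *move* $(i,t)$ replaces $F$ by $F+t$ and each $H_n$ by $H_n+tp_n^i\,e_i\otimes e_i$. The determinant is affine in each diagonal entry, so the move changes $r_n$ by exactly
$$t\big(1-(\operatorname{cof}H_n)_{ii}\,p^i_n\big). \tag{6}$$

A *word* $w=((i_1,t_1),\dots,(i_m,t_m))$ is a sequence of moves, and $S_wZ$ is the result of applying them in order. Its *size* is $|w|=\sum|t_j|$. It is *$\kappa$-admissible* if $|t_1+\dots+t_j|\le\kappa/4$ for all $j$. The next lemma realizes any admissible word by a density, on a set whose measure decays exponentially with the size.

**Lemma 5.** *Let $f$ be a smooth even density, $\mathcal K$ a compact set of schemes of length $N$, and $\kappa,\eta>0$. Take finitely many disjoint even open sets $O_l$, each with a $\kappa$-admissible word $w_l$. Then there are a smooth even $g$ with $\int g=0$ and $\|g\|_\infty\le\kappa$, and even open sets $V_l\subset O_l$ with*
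$$|V_l|\ge e^{-2|w_l|/\kappa}|O_l|,$$
*such that for every scheme in $\mathcal K$:*

1. *for $x\in V_l$, the state $Z[f+g](x)$ is within $\eta$ of $S_{w_l}Z[f](x)$;*
2. *for $x\in O_l$, it is within $\eta$ of $S_wZ[f](x)$ for some word with $|w|\le|w_l|+\kappa/2$, and for $x\notin\bigcup O_l$ it is within $\eta$ of $Z[f](x)$;*
3. *$\|r_n[f+g]\|_2\ge\|r_n[f]\|_2-\eta$ for all $n\le N$.*

### 4.2 Short Words and Long Words

Words with two moves limit the gain from each iteration.

**Lemma 6.** *Let $0<\kappa\le1$ and $b=\kappa/8$. For every scheme of length $N$, one of the $2(N+1)$ admissible words $((1,jb/N),(2,\pm b))$, $0\le j\le N$, satisfies*
$$|r_N(S_wZ_*)|\ge b\,\big(b/(6e)\big)^N.$$

Long words limit the number of useful iterations. Their moves cancel in the density but accumulate in the Hessians, and the residual becomes a polynomial of degree exactly $d^N$ in the size of the word.

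**Lemma 7.** *Let $N\ge1$, $K=d^N$ and $\ell,\kappa>0$. Fix a bounded set of states and a compact set of schemes of a common length at least $N$. There are $\kappa$-admissible words $w_0,\dots,w_K$ of size at most $2(d-1)\ell$ such that*
$$\max_j|r_N(S_{w_j}Z)|\ge\Big(\frac{\ell}{12\Lambda^2}\Big)^K$$
*for each of these states $Z$, each of these schemes, and each $\Lambda$ with $\Lambda^{-1}I\le A_n\le\Lambda I$ for $n<N$.*

The gain $\ell^K$ competes with the loss $e^{-C\ell/\kappa}$ in measure. The choice $\ell=\kappa K$ leaves $(c\kappa K/\Lambda^2)^K$, which explains the transition at $d^N\approx1/\varepsilon$.

## 5 CONCLUSION

We have determined, to leading order in the exponent, the best residual that FFT-OT with preset parameters guarantees for densities within $\varepsilon$ of uniform. Other uniformly elliptic constant coefficients and bounded momentum do not lower this floor, and all such schemes diverge on one continuous density. A convergence guarantee for these iterations must therefore use the regularity or the resolution of the data. For bandlimited densities the relevant quantity is $\varepsilon\ln M$.

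## REFERENCES

Anonymous. Volumetric optimal transportation by fast Fourier transform. Manuscript. Cited as VOT.

G. Awanou. Standard finite elements for the numerical resolution of the elliptic Monge-Ampère equation: classical solutions. *IMA J. Numer. Anal.*, 2015. arXiv:1310.4576.

J.-D. Benamou, B. D. Froese, and A. M. Oberman. Two numerical methods for the elliptic Monge-Ampère equation. *ESAIM: M2AN*, 2010.

C. Bennett, R. A. DeVore, and R. Sharpley. Weak-$L^\infty$ and BMO. *Ann. of Math.*, 1981.

N. Boros, L. Székelyhidi, and A. Volberg. Laminates meet Burkholder functions. *J. Math. Pures Appl.*, 2013.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

S. Conti, D. Faraco, and F. Maggi. A new approach to counterexamples to $L^1$ estimates. *Arch. Ration. Mech. Anal.*, 2005.

T. M. Elgindi. Sharp $L^p$ estimates for singular transport equations. arXiv:1407.2286, 2014.

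C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. *Acta Math.*, 1972.

R. N. Köhle, K. T. W. Menting, K. Mitra, and J. H. M. ten Thije Boonkkamp. Robust and fast iterative method for the elliptic Monge-Ampère equation. arXiv:2509.00794, 2025.

N. Lei and X. Gu. FFT-OT: A fast algorithm for optimal transportation. In *ICCV*, 2021.

G. Loeper and F. Rapetti. Numerical solution of the Monge-Ampère equation by a Newton's algorithm. *C. R. Math.*, 2005.

A. Peruso and M. Sorella. Convergence of a least-squares splitting method for the Monge-Ampère equation. arXiv:2602.02118, 2026.

X.-J. Wang. Some counterexamples to the regularity of Monge-Ampère equations. *Proc. Amer. Math. Soc.*, 1995.

V. Zheligovsky, O. Podvigina, and U. Frisch. The Monge-Ampère equation: various forms and numerical solution. *J. Comput. Phys.*, 2010. arXiv:0910.1301.

## A RELATED WORK

The first group of works corrects the determinant residual by a Poisson solve. Zheligovsky et al. (2010) prove convergence of the undamped iteration when the Fourier coefficients of $f-1$ have small $\ell^1$ norm. On the whole class $\mathcal F_{\varepsilon,M}$ this requires $\varepsilon$ to be polynomially small in $M$. Theorem 4 gives the correct order, $1/\ln M$, for FFT-OT. Awanou (2015) proves local linear convergence of a finite element time marching method. Köhle et al. (2025) prove linear convergence of the same iteration for the Dirichlet problem, assuming convexity of the errors. The periodic versions of these iterations have the form (1).

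The second group uses a different pointwise nonlinearity. It includes the square root iterations of Benamou et al. (2010) and Lei & Gu (2021), the splitting method analyzed by Peruso & Sorella (2026), and the truncated residual in the experiments of Awanou (2015). Our lower bounds do not apply to these methods.

The third group supplies our tools. Laminates are a standard way to disprove estimates (Conti et al., 2005), including estimates for second order Riesz transforms (Boros et al., 2013). Elgindi (2014) shows how alternating products and singular integrals generates powers of a logarithm from bounded data. Our long words exploit a similar cascade. The upper bounds use the sharp function of Fefferman & Stein (1972) and Campanato's classical comparison with harmonic functions.

It is known that a positive continuous density can have a potential with unbounded Hessian (Wang, 1995). That alone does not prevent an iteration from converging in $L^2$. The new step here is to laminate the whole history $(H_0,\dots,H_N)$, for all schemes at once.

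## B PROOFS

We write $\|h\|_W$ for the sum of the moduli of the Fourier coefficients of $h$. This is an algebra norm that dominates $\|h\|_\infty$, and $R_A$ is bounded in it.

We use one fact about polynomials. If $P$ has degree $K$ and leading coefficient $a$, its $K$-th difference with spacing $\ell/K$ equals $K!(\ell/K)^Ka$. Since $K!\ge(K/e)^K$,
$$\max_{0\le j\le K}|P(j\ell/K)|\ge|a|\,\big(\ell/(2e)\big)^K. \tag{7}$$

### B.1 Realization of Words

*Proof of Lemma 5.* **One oscillation.** Let $\chi$ be smooth and even on $\mathbb T^d$. Let $\theta$ be smooth, even, $2$-periodic and of mean zero, with odd primitive $\Theta$. For a positive integer $k$ put
$$g_k=k^{-1}\partial_i\big(\chi\,\Theta(kx_i)\big),\qquad \psi_k=\chi\,\theta(kx_i).$$
Then $g_k$ is even, has mean zero, and $\|g_k-\psi_k\|_W=O(1/k)$. We claim that as $k\to\infty$, in the norm $W$ and uniformly over $\mathcal K$,
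$$H_n[f+g_k]=H_n[f]+\psi_k\,p_n^i(Z[f])\,e_i\otimes e_i+o(1). \tag{8}$$

This holds for $n=0$. If it holds up to $n$, then (6) gives
$$r_n[f+g_k]=r_n[f]+\psi_k\big(1-(\operatorname{cof}H_n[f])_{ii}\,p^i_n(Z[f])\big)+o(1). \tag{9}$$
For fixed $m\in\mathbb Z^d$ and $j\ne0$, the symbol of $R_A$ at $m+jke_i$ tends to $e_i\otimes e_i/A_{ii}$. By dominated convergence,
$$R_A\big(h\,\theta(kx_i)\big)=h\,\theta(kx_i)\,e_i\otimes e_i/A_{ii}+o(1),$$
uniformly for $A$ in a compact set and $h$ in a bounded subset of $C^\infty$. Substituting (9) into (1) and comparing with (5) proves (8) for $n+1$.

Thus adding $g_k$ performs the move $(i,\psi_k(x))$ at each point $x$, up to a uniformly small error. By the Riemann-Lebesgue lemma, the two main terms in (9) are asymptotically orthogonal, uniformly over $\mathcal K$. Hence $\|r_n[f+g_k]\|_2\ge\|r_n[f]\|_2-o(1)$.

**One move.** Let $V$ be an even open set and $0<|t|\le\kappa/2$. An even mean zero profile with the two values $t$ and $-\operatorname{sgn}(t)\kappa/2$ equals $t$ on a fraction
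$$(1+2|t|/\kappa)^{-1}>e^{-2|t|/\kappa}$$
of its period. Mollify it slightly to obtain $\theta$. Choose an even $\chi$ supported in $V$, with $0\le\chi\le1$, and equal to one on an open subset of nearly full measure. For large $k$, the function $g_k$ vanishes outside $V$ and equals $t$ on an even open subset of measure at least $e^{-2|t|/\kappa}|V|$.

**Words.** Perform the moves of $w_l$ one after another, skipping those with $t=0$. Start from $V=O_l$, and each time replace $V$ by the subset just obtained. Let $V_l$ be the last subset. Treat the sets $O_l$ in turn.

Each point of $O_l$ receives an initial part of $w_l$ exactly, followed by at most one further change of density, of modulus at most $\kappa/2+O(1/k)$. So $|g|\le\kappa/4+\kappa/2+O(1/k)\le\kappa$. Moves are uniformly continuous on bounded sets of states, uniformly over $\mathcal K$, and there are finitely many of them. Taking the successive frequencies large enough gives all three conclusions. ∎

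### B.2 Residuals Along Words

*Proof of Lemma 6.* Put $\pi_n=p^1_n(Z_*)$. After the move $(1,s)$ we have $H_n=\operatorname{diag}(1+s\pi_n,1,\dots,1)$. By (5), the value $q_n(s)$ of $p^2_n$ at this state is a polynomial of degree at most $n-1$. After the move $(2,t)$, (6) gives
$$r_N=s(1-\pi_N)+tP(s),\qquad P(s)=1-(1+s\pi_N)q_N(s),\qquad \deg P\le N.$$
For one of the signs $t=\pm b$, we have $|r_N|=|s(1-\pi_N)|+b|P(s)|$.

If $|\pi_N|\le1/2$, the choice $s=b$ gives $|r_N|\ge b/2$. Otherwise $P(z)=1$ at $z=-1/\pi_N$, and $|z|\le2$. Lagrange interpolation at the nodes $s_j=jb/N$ gives
$$1\le\max_j|P(s_j)|\sum_{j=0}^N\frac{(3N/b)^N}{j!\,(N-j)!}\le\Big(\frac{6e}{b}\Big)^N\max_j|P(s_j)|.\qquad∎$$

*Proof of Lemma 7.* Let $\sigma=(1,\dots,1,1-d)\in\mathbb R^d$, whose entries sum to zero. For $0\le s\le\ell$, let $w(s,m)$ consist of $m$ repetitions of
$$(1,\sigma_1s/m),\dots,(d,\sigma_ds/m).$$
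It has size $2(d-1)s$ and is admissible for large $m$. Each repetition is one step of a consistent first order method for the system
$$F'=0,\qquad H_n'=\operatorname{diag}(\sigma_1p^1_n,\dots,\sigma_dp^d_n). \tag{10}$$
Since $p^i_n$ depends only on $H_0,\dots,H_{n-1}$, every solution $Z(s)$ is a polynomial in $s$ and exists globally. Therefore $S_{w(s,m)}Z(0)\to Z(s)$ as $m\to\infty$, uniformly over the given states and schemes.

The off-diagonal entries are constant in $s$. We claim that for $1\le n\le N$, each $(H_n)_{ii}$ has degree exactly $d^{n-1}$, with leading coefficient $x_{n,i}$ given by
$$x_{1,i}=\frac{\sigma_i}{(A_0)_{ii}},\qquad x_{n+1,i}=-\frac{\prod_jx_{n,j}}{d\,(A_n)_{ii}}. \tag{11}$$
The case $n=1$ follows from $p_1^i=1/(A_0)_{ii}$.

Assume the claim up to $n$. By (10), $p^i_n$ has degree $d^{n-1}-1$ and leading coefficient $d^{n-1}x_{n,i}/\sigma_i$. The cofactor $(\operatorname{cof}H_n)_{ii}$ has degree $(d-1)d^{n-1}$ and leading coefficient $\prod_{j\ne i}x_{n,j}$. Their product has degree $d^n-1$, which exceeds the degree of every other term in (5). Integrating (10) proves the claim for $n+1$. Note that (11) involves neither the initial state nor the $\beta_{nj}$.

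Put $y_n=|\prod_ix_{n,i}|^{1/d^n}$. Then $y_1\ge1/\Lambda$ and $y_{n+1}\ge y_n(d\Lambda)^{-1/d^n}$, so
$$y_N\ge\Lambda^{-1}(d\Lambda)^{-1/(d-1)}\ge\frac1{2\Lambda^2}.$$
Hence $r_N(Z(s))$ has degree $K$ and leading coefficient of modulus at least $(2\Lambda^2)^{-K}$. By (7), its modulus is at least $(\ell/(4e\Lambda^2))^K$ at some $s=j\ell/K$.

It suffices to treat the least valid $\Lambda$ for each scheme, and this is bounded on a compact set of schemes. Since $4e<12$, the words $w_j=w(j\ell/K,m)$ work for large $m$. ∎

### B.3 One Density for All Schemes

*Proof of Theorem 3.* We add perturbations in stages, with amplitudes $\kappa_0=\varepsilon/2$ and $\kappa_N=\varepsilon/(4N^2)$ for $N\ge1$. Their sum is less than $\varepsilon$. A scheme can always be extended by setting $A_n=I$ and $\beta_{nj}=0$, so Lemma 5 for one length also covers shorter lengths. Let $N_1$ be an integer fixed below. The constants will not depend on it.

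**Stage 0.** For $1\le N\le N_1$, take disjoint even regions of measure $2^{-N}$. Divide the $N$-th region into $2(N+1)$ equal parts and assign to them the words of Lemma 6. Apply Lemma 5 to $f=1$, with $\kappa=\kappa_0$, all $(N_1/\varepsilon)$-schemes of length $N_1$, and small $\eta$. Each $V_l$ fills at least a fraction $e^{-1/2}$ of its part. The resulting density $f_0$ satisfies
$$\|r_N[f_0]\|_2\ge(c\varepsilon)^{N+1}\qquad(N\le N_1)$$
for all these schemes.

**Stage $N\ge1$.** Let $N'=\max(N,N_1)$, and let $\mathcal K$ be the set of $(N'/\varepsilon)$-schemes of length $N'$. The functions $Z[f_{N-1}]$ are uniformly bounded and equicontinuous over $\mathcal K$. Take the words of Lemma 7 for their values, with $\kappa=\kappa_N$, $K=d^N$ and $\ell=\kappa_NK$.

Divide $\Omega$ into small cubes and each cube into $K+1$ equal slabs. Assign $w_j$ to the $j$-th slab of each cube, together with its reflections. Lemma 5 then produces $f_N$. If the cubes and $\eta$ are small enough, then for each scheme every cube contains a slab on whose subset $V_l$ we have $|r_N|\ge\frac12(\ell/(12\Lambda^2))^K$. Integrating over $\Omega$ alone,
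$$\|r_N[f_N]\|_2^2\ge\frac{2^{-d}e^{-4dK}}{4(K+1)}\Big(\frac{\kappa_NK}{12\Lambda^2}\Big)^{2K}\ge\Big(\frac{c\,\varepsilon K}{\Lambda^2N^2}\Big)^{2K}.$$

The lower bounds obtained before stage $N$ have a positive minimum. Choose $\eta$ also smaller than $2^{-N-1}$ times this minimum. By Lemma 5(3), each bound then loses at most a factor two over all later stages. The $f_N$ converge uniformly, so the bounds pass to the limit $f$, with a smaller $c$.

Finally, choose $N_1$ so that for $N>N_1$ the second term of (4) is at least one, even at $\Lambda=N/\varepsilon$. For those $N$ it dominates the first term. ∎

### B.4 Lower Bounds for FFT-OT

Here we must also control the means $\bar H_n$. Let $\mathcal K_\tau$ be the set of schemes $U_{n+1}=U_n+R_{A_n}r_n$ of length $N$ with $|A_n/\tau-I|\le1/4$ in operator norm. These are $2\tau$-schemes. We use densities with the following property:

> (∗) For every scheme in $\mathcal K_\tau$ and every $n<N$, $\big|\int\operatorname{cof}(H_n)\det H_n-I\big|\le1/4$.

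The matrix $H_n$ depends only on $A_0,\dots,A_{n-1}$. By induction on $n$, the scheme that FFT-OT generates from such a density therefore lies in $\mathcal K_\tau$.

For schemes in $\mathcal K_\tau$, (5) reads
$$p^i_{n+1}=(1-a\gamma)p^i_n+a,\qquad a=\frac1{(A_n)_{ii}}\le\frac4{3\tau},\qquad\gamma=(\operatorname{cof}H_n)_{ii}. \tag{12}$$
Below we apply Lemma 5 with $f=1$, $\kappa=\varepsilon$, $\mathcal K=\mathcal K_\tau$ and small $\eta$. All states reached from $Z_*$ have diagonal matrices.

*Proof of Theorem 2(2).* Suppose $\gamma\in[3/4,5/4]$. Then (12) preserves the bound $|p^i_n|\le4$. Indeed, the next value has modulus at most $4(1-3a/4)+a\le4$ if $a\gamma\le1$, and at most $4\cdot\frac23+\frac43=4$ otherwise.

By induction over moves, if $\varepsilon_0$ is small, every word of size at most $\varepsilon$ keeps all $H_n$ within $4\varepsilon$ of $I$. By Lemma 5(2), any density built from words of size at most $\varepsilon/4$ then satisfies (∗).

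Assigning the words of Lemma 6 to $2(N+1)$ equal parts of the torus gives $\|r_N\|_2\ge(c\varepsilon)^{N+1}$.

If $\tau\ge3N$, use the single move $(1,\varepsilon/8)$ on the whole torus. By (12) with $\gamma=1$, we have $0\le p_N^1(Z_*)\le4N/(3\tau)<1/2$. So (6) gives $\|r_N\|_2\ge c\varepsilon$. ∎

*Proof of Theorem 2(3).* Let $\ell\ge1$, $B=2d\ell$ and $K=d^N$. Let $P_n$ be the supremum of $|p^i_n|$ over all $i$, all schemes in $\mathcal K_\tau$, and all states $S_wZ_*$ with $|w|\le B$. In these states the entries of $H_n$ are bounded by $\mu_n=1+BP_n$. By (12),
$$\mu_1\le3B,\qquad\mu_{n+1}\le\mu_n+2\mu_n^d+2B.$$
Induction gives $4\mu_n\le(12B)^{d^{n-1}}$ for $n\ge1$. Since $2d-1\le d^2$, all these states satisfy
$$|\operatorname{cof}(H_n)\det H_n|\le Y:=(24d\ell)^K\qquad(n<N).$$

Assign the words of Lemma 7 to $K+1$ equal parts of a set of measure $1/(20Y)$. By Lemma 5(2), the means differ from $I$ by at most $1/10+o(1)$ as $\eta\to0$. So (∗) holds. Lemma 5(1) and Lemma 7 with $\Lambda=2\tau$ give
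$$\|r_N\|_2^2\ge\frac{e^{-4d\ell/\varepsilon}}{80(K+1)Y}\Big(\frac{\ell}{48\tau^2}\Big)^{2K}=\frac{e^{-4d\ell/\varepsilon}}{80(K+1)}\Big(\frac{\ell}{24\cdot48^2\,d\,\tau^4}\Big)^K.$$
Choose $\ell=10^4\cdot24\cdot48^2\,d\,\tau^4$. If $\varepsilon K\ge4d\ell$, the right side is at least $(10^4/e)^K/(80(K+1))\ge4^K$. ∎

### B.5 The Matching Upper Bound

The norm of $R_A$ on $L^p$ grows like $p$. Paying this factor at every iteration would lose the constant in (3), so we use norms in which it is paid only once.

View periodic functions on $\mathbb R^d$. Let $\omega_q(h;x,r)$ be the normalized $L^q$ norm of $h-h_Q$ on the cube $Q$ with center $x$ and half side $r$, where $h_Q$ is the mean over $Q$. Put $h^\#_q(x)=\sup_r\omega_q(h;x,r)$ and
$$\mathcal N_p(h)=\Big|\int h\Big|+p\,\|h_2^\#\|_p .$$
This norm is nondecreasing in $p$, and $\mathcal N_p(h)\le2p\|h\|_\infty$. For matrices we sum over the entries.

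**Lemma 8.** *For smooth periodic functions, $p\ge8$ and $I/2\le A\le2I$, with constants independent of the exponents,*
$$\|h\|_p\le C\mathcal N_p(h),\qquad\mathcal N_p(R_Ah)\le C\mathcal N_p(h),$$
$$\mathcal N_p(h_1h_2)\le C\mathcal N_{p_1}(h_1)\,\mathcal N_{p_2}(h_2)\quad\text{if }\tfrac1p=\tfrac1{p_1}+\tfrac1{p_2}.$$

*Proof.* On a cube $Q$ with normalized measure, Bennett et al. (1981) prove
$$h^{**}(t)-h^*(t)\le C(h^\#)^*(t),\qquad0<t<1/6.$$
Here $h^*$ is the decreasing rearrangement, $h^{**}(t)=t^{-1}\int_0^th^*$, and $h^\#\le Ch_2^\#$ is the maximal mean oscillation over subcubes. Apply this to $h-h_Q$, integrate the identity $-(h^{**})'=(h^{**}-h^*)/t$, and use Hardy's inequality $\|\int_t^1\phi(s)\,ds/s\|_p\le p\|\phi\|_p$. The result is the Fefferman-Stein inequality with linear constant,
$$\|h-h_Q\|_{L^p(Q)}\le Cp\,\|h_2^\#\|_{L^p(Q)}\qquad(p\ge1). \tag{13}$$
This gives the first assertion.

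Let $M_qh=(M|h|^q)^{1/q}$, where $M$ is the maximal operator. The operators $M_1$ and $M_4$ are bounded on $L^p$ uniformly for $p\ge8$. By (13), $h^\#_4\le CM_4(h_2^\#)$. The identity
$$h_1h_2-(h_1)_Q(h_2)_Q=(h_1-(h_1)_Q)h_2+(h_1)_Q(h_2-(h_2)_Q)$$
gives
$$(h_1h_2)^\#_2\le(h_1)^\#_4\,M_4h_2+M_1h_1\,(h_2)_2^\#.$$
Hölder's inequality, the first assertion and $p\le p_1,p_2$ now give the product estimate.

For $R_A$, fix a cube $Q$ with center $x$ and half side $r$. Solve $A:D^2v=(h-h_Q)1_Q$ on $\mathbb R^d$. Plancherel's theorem gives $\|D^2v\|_{L^2(\mathbb R^d)}\le C\|h-h_Q\|_{L^2(Q)}$. The entries of $R_Ah-D^2v$ solve the homogeneous equation in $Q$. The interior gradient estimate therefore gives, for $0<\nu\le1/2$,
$$\omega_2(R_Ah;x,\nu r)\le C\nu\,\omega_2(R_Ah;x,r)+C\nu^{-d/2}\omega_2(h;x,r). \tag{14}$$
Fix $\nu$ with $C\nu^{1/2}\le1/2$ and take the supremum over $r$, which is finite. We obtain $(R_Ah)_2^\#\le Ch_2^\#$. Since $\int R_Ah=0$, the proof is complete. ∎

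*Proof of Theorem 2(1).* Let $\tau=1$, $X_n=\bar H_n-I$ and $\Phi(U)=\det(I+U)-1-\operatorname{tr}U$. The terms of $\Phi$ have degrees $2,\dots,d$. Since $U=R_A(A:U)$ for every periodic Hessian $U$, (2) gives
$$U_{n+1}=R_{A_n}\big(f-1+X_n:U_n-\Phi(U_n)\big). \tag{15}$$
Since $r_n=A_n:R_{A_n}r_n$, we also have
$$r_{n+1}=G_n:R_{A_n}r_n,\qquad G_n=A_n-\int_0^1\operatorname{cof}\big((1-t)H_n+tH_{n+1}\big)\,dt. \tag{16}$$

Put $q=8(N+1)$ and assume $dq\le c_1/(\varepsilon d^N)$. We claim that for $n\le N$,
$$\mathcal N_p(U_n)\le C_1\varepsilon p\qquad\text{whenever }8\le p\le c_1/(\varepsilon d^n). \tag{17}$$
This holds for $n=0$. Assume it for some $n<N$. The matrix $X_n$ is the integral of a polynomial in $U_n$ of degree $2d-1$ with no constant term. So (17) with $p=8d$ gives $|X_n|\le C_2\varepsilon\le1/2$, where $C_2$ depends on $C_1$ and $c_1$ is small.

For $8\le p\le c_1/(\varepsilon d^{n+1})$, we may use (17) at all exponents up to $dp$. Then (15) and Lemma 8 give
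$$\mathcal N_p(U_{n+1})\le C_0\Big(\varepsilon p+C_1C_2\varepsilon^2p+\sum_{j=2}^d(C_1d\varepsilon p)^j\Big),$$
with $C_0$ depending only on $d$. Take $C_1=2C_0$ and then $c_1$ small. As $\varepsilon p\le c_1$, this proves (17) for $n+1$.

The matrix $G_n-X_n$ is a polynomial in $U_n,U_{n+1}$ of degree $d-1$ with no constant term. Hence $\mathcal N_q(G_n)\le C\varepsilon q$ for $n<N$. By (16) and Lemma 8,
$$\mathcal N_{q/(n+2)}(r_{n+1})\le C\varepsilon q\,\mathcal N_{q/(n+1)}(r_n).$$
Starting from $\mathcal N_q(r_0)\le2\varepsilon q$, we get $\|r_N\|_2\le C\mathcal N_8(r_N)\le(C\varepsilon N)^{N+1}$. ∎

*Proof of (3).* The largest $N$ allowed in part (1) is $L/\ln d-O(\ln L)$, and it gives the upper bound.

For the lower bound, parts (2) and (3) give $E\ge c\varepsilon$ unless $\tau<3N$ and $\varepsilon d^N<C\tau^4$. In that case $\varepsilon d^N<CN^4$, so $N\le L/\ln d+O(\ln L)$. The bound $E\ge(c\varepsilon)^{N+1}$ finishes the proof. ∎

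### B.6 Bandlimited Densities

*Proof of Theorem 4(1).* Let $\alpha=1/\ln M\le1/2$ and
$$[h]=\sup_{x,r}r^{-\alpha}\omega_2(h;x,r),\qquad\mathcal N(h)=\|h\|_\infty+[h]/\alpha.$$
The product identity in the proof of Lemma 8 shows that $\mathcal N$ is an algebra norm. By (14), $[R_Ah]\le C[h]$. Comparing means over dyadic cubes gives
$$\|h\|_\infty\le C\|h\|_2+C[h]\sum_{j\ge0}2^{-j\alpha}\le C\|h\|_2+C[h]/\alpha.$$
Hence $\mathcal N(R_Ah)\le C\mathcal N(h)$ for $I/2\le A\le2I$, uniformly in $\alpha$.

Bernstein's inequality gives $\omega_2(f;x,r)\le C\varepsilon\min(1,Mr)$. Thus $\mathcal N(f-1)\le C\delta$, where $\delta=\varepsilon\ln M$. While $\mathcal N(U_n)$ is small, $|X_n|\le C\mathcal N(U_n)$, and (15) gives
$$\mathcal N(U_{n+1})\le C\delta+C\mathcal N(U_n)^2.$$
For small $\delta$ it follows that $\mathcal N(U_n)\le C\delta$ and $\|G_n\|_\infty\le C\delta$ for all $n$. So $H_n\ge I/2$, and (16) gives $\|r_{n+1}\|_2\le\frac12\|r_n\|_2$. ∎

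*Proof of Theorem 4(2).* In this proof constants may depend on $\tau$. We use densities depending only on $x_1,x_2$. For these, $\bar H_n$ is block diagonal, its lower block is $(\int(\det H_n)^2)I$, and the iteration is the planar one. So we may assume $d=2$.

**The density.** Fix a smooth $\zeta\ge0$ supported in $(1,2)$ with $\zeta(3/2)>0$. Put $\hat\varphi(\xi)=(\xi_1^2-\xi_2^2)\zeta(|\xi|)$ and $\varphi(x)=\int\hat\varphi(\xi)e^{\mathrm i\pi\xi\cdot x}d\xi$. For integers $m\ge0$ and $J\ge1$, define
$$g(x)=\sum_{j=m+1}^{m+J}4^{-j}\sum_{k\in\mathbb Z^2}\hat\varphi(2^{-j}k)e^{\mathrm i\pi k\cdot x}=\sum_{j=m+1}^{m+J}\sum_{k\in\mathbb Z^2}\varphi\big(2^j(x+2k)\big).$$
The two forms agree by Poisson summation. Since $\varphi(0)=0$, we have $|\varphi(x)|\le C\min(|x|,|x|^{-3})$, so $\|g\|_\infty\le C$. The Fourier series gives
$$\|g\|_W\le CJ,\qquad\|g\|_2\le C2^{-m},\qquad R_Ig(0)=\operatorname{diag}(z,-z),\quad z\ge cJ.$$
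For the last bound, each $j$ contributes to $2z$ a positive Riemann sum for $\int(\xi_1^2-\xi_2^2)^2|\xi|^{-2}\zeta(|\xi|)\,d\xi$.

Let $\lambda\ge1$ be a large constant. Take $J=\lceil C\lambda/\varepsilon\rceil$, so that $f_t=1+t\lambda g/J$ lies in $\mathcal F_\varepsilon$ for $0\le t\le1$. Take $N\ge2$ with $K:=2^{N-1}\ge J$.

**Frozen means.** Let $\tilde U_n$ be the iterates with $A_n=\tau I$. Then $\tilde U_n$ is a polynomial in $t$ of degree at most $2^{n-1}$. Its coefficient $T_n$ of that degree satisfies
$$T_1=\frac{\lambda}{J\tau}R_Ig,\qquad T_{n+1}=-\tau^{-1}R_I\det T_n.$$
A quarter turn changes the sign of $g$. So $\det T_1$, and by induction every $\det T_n$, is invariant under quarter turns. For an invariant $h$ of mean zero, $R_Ih(0)=\frac12h(0)I$. Hence
$$|T_{n+1}(0)|=|T_n(0)|^2/(2\tau)\qquad(n\ge1),$$
and $T_N(0)$ is a scalar matrix of norm at least $(c\lambda)^K$. By (7), for every $m$ there is $t\in[0,1]$ with
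$$|\tilde U_N(0)|\ge(c_0\lambda)^K. \tag{18}$$

**True means.** Let $U_n$ be the FFT-OT iterates for this $f_t$, and let $0<\delta\le1/2$. Put
$$y_n=1+\|U_n\|_W+\|\tilde U_n\|_W+2^m\|U_n\|_2+\delta^{-1}\|U_n-\tilde U_n\|_W.$$
Here $r_n=f_t-1-\operatorname{tr}U_n-\det U_n$. We have $y_1\le C\lambda$, and $y_{n+1}\le C(\lambda+y_n^2)$ whenever $|\bar H_n-I|\le\delta$. So as long as all earlier means are within $\delta$ of $I$,
$$y_n\le(C_1\lambda)^{2^{n-1}},$$
where we take $C_1\ge\max(1,c_0)$.

In the plane the cofactor is linear, and $\int U_n=0$, $\int\det H_n=1$. For $1\le n<N$ this gives
$$|\bar H_n-I|=\Big|\int\operatorname{cof}(U_n)(\det H_n-1)\Big|\le C4^{-m}y_n^3\le C4^{-m}(C_1\lambda)^{3K/2}.$$
Set $\delta=\frac12(c_0/C_1)^K$, and let $m\ge0$ be the least integer for which the right side is at most $\delta$. Then $2^m\le(C\lambda^{3/4})^K$. By induction, $|\bar H_n-I|\le\delta$ for all $n<N$. Thus $\|U_N-\tilde U_N\|_W\le\frac12(c_0\lambda)^K$, and (18) gives $|U_N(0)|\ge\frac12(c_0\lambda)^K$.

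**The map.** The potential $u_N$ has degree at most $K2^{m+J+1}$. By Bernstein's inequality and $J\le K$,
$$\|\nabla u_N\|_\infty\ge\frac{c\,(c_0\lambda)^K}{K\,2^{m+J}}\ge(c\lambda^{1/4})^K.$$
The constants so far do not depend on $\lambda$. Fix $\lambda$ so that the last quantity is at least $2^K$. The density then has degree at most $2^{m+J+1}\le e^{C_2K}$.

Let $K$ be the largest power of two with $C_2K\le\ln M$. If $\varepsilon\ln M\ge C_\tau$, then $K\ge J$, as required, and $2^K\ge M^{c_\tau}$. ∎
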